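\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\def\tr{\mathrm{tr}\,}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\re{\mathrm{Re}\,}
\def\D{\mathbb{D}}
\def\T{\mathbb{T}}

\begin{document}

\begin{center}
{\Large\bf Principal components analysis for correlated functional data with one measurement per curve}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Principal components of sparse functional data are usually estimated from products of two measurements on the same curve. We study the case where such products cannot be used, because each curve is measured once or because the errors within a curve have an arbitrary unknown correlation. For independent curves the covariance kernel is then not identified. We determine how far serial dependence can make up for this. The scores follow a vector autoregression of unrestricted dimension, not necessarily separable, whose transition matrix has a compact subset $E$ of the unit disc as a spectral set. Let $\omega$ be the probability that planar Brownian motion from the origin reaches the unit circle without touching $E$. For $n$ curves of smoothness $\alpha$ with $m$ measurements each, the minimax risk is $n^{-\omega}+(nm)^{-2\alpha/(2\alpha+1)}$ for an eigenfunction and $n^{-\omega}$ for an eigenvalue. This holds up to a factor $n^{o(1)}$ for every $E$. It holds up to constants for intervals and convex bodies, apart from one boundary case. In particular, for $\alpha=2$ and reversible dynamics with roots at least $5-2\sqrt5$, one measurement per curve gives the classical rate $n^{-4/5}$, and this threshold is sharp. For reversible dynamics we also give an explicit estimator that does not need to know $E$.
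\end{abstract}

\section{Introduction}

When curves are observed at a few random points, their covariance kernel is estimated by pooling products of distinct measurements taken on the same curve. Its eigenfunctions and eigenvalues, the functional principal components, are then read off from the estimate. This requires at least two measurements per curve, with uncorrelated errors. If either requirement fails and the curves are independent, the principal components cannot in general be recovered from any amount of data.

Paul and Peng (2008) studied sparse curves that are correlated with one another. Under a separable structure, $\Cov(X_i(s),X_j(t))=\rho_{ij}C(s,t)$, they bounded the cost of the correlation by a term of order $n^{-2}\sum_{i\ne j}\rho_{ij}^2$. They closed by asking how to exploit the dependence when the scores form a vector autoregression and separability fails. Here we show that such dependence can replace the second measurement altogether, and we find the minimax rate at which it does so.

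We first describe the data model. We observe
\begin{equation}\label{eq:model}
Y_{ij}=X_i(T_{ij})+N_i(T_{ij})+\sigma\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,
\end{equation}
at random points $T_{ij}\in[0,1]$. The $\varepsilon_{ij}$ are independent errors, and the $N_i$ are independent error \emph{curves}. We consider two sampling schemes.
\begin{itemize}
\item[{\bf S1}] $m=1$ and $N_i\equiv0$. This is the usual model with a single measurement per curve.
\item[{\bf S2}] $m\ge1$ is arbitrary, and the covariance of $N_i$ is arbitrary and unknown.
\end{itemize}
The curves form a centered stationary Gaussian sequence, given by
\begin{equation}\label{eq:var}
X_i=\Psi Z_i,\qquad Z_i=AZ_{i-1}+\eta_i,\qquad \Cov(Z_i)=I_M .
\end{equation}
The innovations $\eta_i$ are independent of the past. The dimension $M\le\infty$, the matrix $A$ and the Hilbert--Schmidt map $\Psi$ into $L^2([0,1])$ are unknown. The kernel $C_h(s,t)=\Cov(X_{i+h}(s),X_i(t))$ is that of the operator $\Psi A^h\Psi^*$, and for $M=\infty$ this relation is the meaning of (\ref{eq:var}). The targets are $C=C_0$, its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and its eigenfunctions $\psi_\nu$. If $\Psi$ is injective, then $Z_i$ is, up to a rotation, the vector of standardized principal component scores. We call the dynamics \emph{reversible} if $A=A^T$.

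As an example of {\bf S1}, consider a yield curve that evolves in time and is seen only through successive trades, each at one maturity. For {\bf S2}, consider the radiation profiles recorded by successive balloons that motivated Paul and Peng (2008), and suppose that each balloon's sensor has its own calibration error, varying with altitude.

We next review earlier work. For independent curves, the pooling approach was developed by Yao, M\"uller and Wang (2005). Hall, M\"uller and Wang (2006) obtained the optimal rate $n^{-4/5}$ for twice differentiable eigenfunctions and the parametric rate for eigenvalues. Cai and Yuan (2010) treated a general number of measurements, and Yan and Yao (2026) give minimax rates that also cover diverging indices. For dependent sparse curves, see Liu, Ray and Hooker (2017), Kowal, Matteson and Ruppert (2019) and Rub\'in and Panaretos (2020). The convergence rates for $C$ in this literature rest on pairs of measurements within a curve.

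Two lines of work are closer to ours. Bathia, Yao and Ziegelmann (2010) remove curve-valued noise by using only the kernels $C_h$ with $h\ge1$, and we borrow this idea. Their method recovers the dimension and the span of a finite dimensional process, but not $C$ or its eigen-decomposition. Zhang and Li (2022) do separate $C$ from a functional nugget effect. They use spatial sampling that supplies pairs of curves at arbitrarily small distances, so that lag zero is reached by smoothing. In (\ref{eq:var}) the smallest available lag is one, and $C$ has to be extrapolated. For a scalar autoregression this is done by the classical formula $c_0=c_1^2/c_2$ (compare Heise, 1969). We know of no earlier minimax rates for $C$, $\lambda_\nu$ or $\psi_\nu$ in model (\ref{eq:var}) under either scheme.

Our procedure presmooths each curve and forms lagged products of the presmoothed curves. It then combines the lags by a polynomial filter that equals one at the origin and is small on the spectrum of $A$. The filter changes with the resolution. The matrix $A$ is never estimated and no covariance operator is inverted.

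The main contribution is the rate stated in the abstract, with matching upper and lower bounds that do not depend on $M$ (Theorems \ref{thm1} and \ref{thm2}). It has three consequences. First, uniformly consistent estimation is possible exactly when $E$ neither contains nor surrounds the origin. Second, if $\omega>2\alpha/(2\alpha+1)$, one measurement per curve gives the same rate for eigenfunctions as any bounded number of measurements on independent curves. Third, the parametric rate for eigenvalues is lost as soon as $E$ contains an interval. We also show that in bounded dimension every stable invertible $A$ gives the classical rates (Theorem \ref{thm3}), and that for reversible dynamics the filter can be learned from the data (Theorem \ref{thm4}). The upper bounds extend to nonlinear Markov dynamics and to long memory (Proposition \ref{prop:ext}).

Several tools come from elsewhere. The duality between linear estimators and two-point lower bounds follows Donoho (1994). Harmonic measure is known to govern the stability of analytic continuation (see Trefethen, 2020), and related complex analytic arguments give the sample complexity of population recovery (Polyanskiy, Suresh and Wu, 2017). Our filters use standard constructions from rational approximation, namely Blaschke products (Fisher and Micchelli, 1980) and Faber functions (see Rubin, Townsend and Wilber, 2022).

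Section \ref{sec:method} defines the estimator, and Section \ref{sec:select} treats the choice of filter. Section \ref{sec:asymp} states the results, Section \ref{sec:outline} outlines the proofs, and Section \ref{sec:disc} lists what remains open. Complete proofs are in the appendices.

\section{Method}\label{sec:method}

Like Paul and Peng (2008), we take the mean to be zero and the design density $g$ to be known. Fix $\alpha>1/2$ and put
\[
\beta=\frac{2\alpha}{2\alpha+1}.
\]
Smoothness is measured by $\|f\|_\alpha^2=\sum_{k\ge1}k^{2\alpha}\langle f,\phi_k\rangle^2$, where the basis satisfies the following condition.
\begin{itemize}
\item[{\bf B1}] $\{\phi_k\}_{k\ge1}$ is a uniformly bounded orthonormal basis of $L^2([0,1])$, and $\|f\|_\alpha<\infty$ for all $f\in C_c^\infty(0,1)$.
\end{itemize}
The cosine and trigonometric systems are examples. Write $x_{ik}=\langle X_i,\phi_k\rangle$, $u_k=\Psi^*\phi_k$ and $v_k=\E x_{ik}^2=\|u_k\|^2$. The coefficients of $C$ are $c_{kl}=\langle u_k,u_l\rangle$. We assume a known bound $\E\|X_i\|_\alpha^2\le B$, so that $|c_{kl}|\le B(kl)^{-\alpha}$.

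\subsection{Naive presmoothing approach}

The coefficients of the $i$-th presmoothed curve are
\[
U_{ik}=\frac1m\sum_{j=1}^m\frac{Y_{ij}\phi_k(T_{ij})}{g(T_{ij})}.
\]
Under {\bf S1}, $\E(U_{ik}U_{il})=\int\{C(t,t)+\sigma^2\}\phi_k(t)\phi_l(t)g(t)^{-1}dt$. Thus the diagonal term that Paul and Peng (2008) identified as a bias is now all that the empirical covariance contains. Products taken from different curves have no such term. Let $H=\lceil\log^2n\rceil$ and $n'=n-2H$, and for $1\le h\le2H$ define
\[
\widehat c_{kl}(h)=\frac1{2n'}\sum_{i=1}^{n'}(U_{i+h,k}U_{il}+U_{i+h,l}U_{ik}).
\]
Under both schemes this is unbiased for $c_{kl}(h)=\frac12\langle u_k,\{A^h+(A^h)^T\}u_l\rangle$.

If $A=\rho I$ with $\rho>0$, then $C_1$ is a multiple of $C$ and has the same eigenfunctions. This fails for general $A$. One might then try the formal identity $C=C_1C_2^{-1}C_1$. But components of very small variance, which the data cannot resolve, may drive the leading scores, and they make this inversion unstable.

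\subsection{Extrapolation to lag zero}

For a real polynomial $p(z)=\sum_hp_hz^h$ write $|p|_1$ and $|p|_2$ for the $\ell^1$ and $\ell^2$ norms of its coefficients, and $\|p\|_E=\max_{z\in E}|p(z)|$. Put
\[
\Lambda_{kl}(p)=\sum_{h\ge1}p_hc_{kl}(h),\qquad \widehat\Lambda_{kl}(p)=\sum_{h\ge1}p_h\widehat c_{kl}(h).
\]
If $p(0)=1$, then
\begin{equation}\label{eq:key}
c_{kl}+\Lambda_{kl}(p)=\tfrac12\langle u_k,\{p(A)+p(A)^T\}u_l\rangle .
\end{equation}
So $-\widehat\Lambda_{kl}(p)$ estimates $c_{kl}$ with bias at most $\|p(A)\|\sqrt{v_kv_l}$. Its standard deviation is of order at most $|p|_2/\sqrt n$. The next condition describes the trade-off between the two.
\begin{itemize}
\item[{\bf B2}] A compact set $E\subset\mathbb C$ \emph{admits filters of order} $\theta\in(0,1]$, with constant $K$, if for every $\epsilon\in(0,1]$ there is a real polynomial $p^{[\epsilon]}$ with $p^{[\epsilon]}(0)=1$ and
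\[
\|p^{[\epsilon]}\|_E\le\epsilon,\qquad |p^{[\epsilon]}|_2\le K\epsilon^{-(1-\theta)/\theta},\qquad \deg p^{[\epsilon]}\le K\log(e/\epsilon).
\]
\end{itemize}
Let $\D$ be the open unit disc and $\T$ the unit circle. From now on $E$ denotes a nonempty compact subset of $\D$ that is symmetric about the real axis, and $r\in(0,1)$ is such that $E\subset\{|z|\le r\}$. Define the harmonic measure
\[
\omega(E)=\mathbb P(\text{planar Brownian motion from $0$ reaches $\T$ without meeting $E$}),
\]
with $\omega(E)=0$ if $0\in E$. It is positive exactly when some path from $0$ to $\T$ avoids $E$.

\begin{prop}\label{prop:filter}
(i) $E$ admits filters of every order $\theta\in(0,\omega(E))$.

(ii) If $0\notin E$, and $E$ is a real interval of positive length or a convex set with interior points, then $E$ admits filters of order $\omega(E)$.
\end{prop}

Given such filters and a cutoff $L>1$, define
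\begin{equation}\label{eq:est}
\widetilde c_{kl}=-\widehat\Lambda_{kl}\big(p^{[(kl/L)^\alpha]}\big)\quad\text{if }kl<L,\qquad \widetilde c_{kl}=0\quad\text{otherwise}.
\end{equation}
Thus coarse coefficients receive accurate filters of high variance, and fine coefficients receive crude filters of low variance. Let $\widehat c_{kl}$ be $\widetilde c_{kl}$ clipped to $[-B(kl)^{-\alpha},B(kl)^{-\alpha}]$, and let $\widehat C_L(s,t)=\sum_{k,l}\widehat c_{kl}\phi_k(s)\phi_l(t)$. Our covariance estimator is
\[
\widehat C=\widehat C_{L_1},\qquad L_1=\min\{n^{\theta/(2\alpha)},(nm)^{1/(2\alpha+1)}\}.
\]
We let $\widehat\psi_\nu$ be a unit eigenfunction for its $\nu$-th largest eigenvalue.

\subsection{Estimation of the eigenvalues}

For the eigenvalues we use the cutoff $L_2=n^{\theta/(2\alpha)}$. For a kernel $\Delta$ with coefficients $\Delta_{kl}$, let $\|\Delta\|_F$ be its Hilbert--Schmidt norm, and put
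\[
\|\Delta\|_{(1)}^2=\sum_{k,l}l^{-2\alpha}\Delta_{kl}^2,\qquad \|\Delta\|_{(2)}^2=\sum_{k,l}(kl)^{-2\alpha}\Delta_{kl}^2 .
\]
Let $\mathcal K$ be the set of positive semi-definite kernels with $\sum_kk^{2\alpha}c_{kk}\le B$. It is convex, and by Fatou's lemma it is closed in $\|\cdot\|_{(2)}$. We project $\widehat C_{L_2}$ onto $\mathcal K$ in this norm, and let $\widehat\lambda_\nu$ be the $\nu$-th eigenvalue of the projection.

\section{Filter selection}\label{sec:select}

The estimator (\ref{eq:est}) requires $E$. Ordinary cross validation cannot supply it, because there is no unbiased estimate of $C$ to validate against. For reversible dynamics there is another route. If $A=A^T$ and $p(0)=q(0)=1$, then (\ref{eq:key}) reads
\begin{equation}\label{eq:sym}
c_{kl}+\Lambda_{kl}(pq)=\langle p(A)u_k,q(A)u_l\rangle .
\end{equation}
In particular $\Lambda_{kk}(p^2)=\|p(A)u_k\|^2-c_{kk}$. The unknown $c_{kk}$ does not depend on $p$, so we can minimize the bias without being able to estimate it. The positivity of reversible autocovariances is used for a different purpose by Berg and Song (2023).

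For $\mu>0$ let
\[
\widehat p_{k,\mu}=\arg\min\big\{\widehat\Lambda_{kk}(p^2)+\mu|p|_2^2:\ p(0)=1,\ \deg p\le H\big\},
\]
with $\widehat p_{k,\mu}=1$ if the criterion is not strictly convex. This amounts to solving an $H\times H$ linear system. Put $\delta=2(H+1)n^{-1/2}\log^2n$ and $t_k=k^{-2\alpha-1}$. For $l\le k$ define
\begin{equation}\label{eq:adapt}
\widetilde c_{kl}=\widetilde c_{lk}=
\begin{cases}
0&\text{if }t_kt_l\le\delta^2,\\
-\widehat\Lambda_{kl}(\widehat p_{k,\delta}\,\widehat p_{l,\delta})&\text{if }t_kt_l>\delta^2\text{ and }t_k\ge\delta,\\
-\widehat\Lambda_{kl}(\widehat p_{l,\delta^2/t_k})&\text{if }t_kt_l>\delta^2\text{ and }t_k<\delta .
\end{cases}
\end{equation}
Clipping as before gives a kernel $\widehat C^{\rm ad}$ with eigenfunctions $\widehat\psi_\nu^{\rm ad}$. It uses only $\alpha$, $B$ and $g$.

\section{Asymptotic properties}\label{sec:asymp}

Fix an index $\nu\ge1$. Besides {\bf B1}, we use the following conditions.
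\begin{itemize}
\item[{\bf A1}] The $T_{ij}$ are i.i.d.\ with density $g$, where $0<c_0\le g\le c_1$. The $\varepsilon_{ij}$ are i.i.d.\ $N(0,1)$, and $\sigma>0$. The $N_i$ are i.i.d.\ centered measurable Gaussian processes with $\sup_t\E N_i(t)^2\le B$. These three families and the sequence $(X_i)$ are mutually independent.
\item[{\bf A2}] $\E\|X_i\|_\alpha^2=\sum_kk^{2\alpha}v_k\le B$.
\item[{\bf A3}] $\min(\lambda_{\nu-1}-\lambda_\nu,\lambda_\nu-\lambda_{\nu+1})\ge\tau>0$, where $\lambda_0=\infty$.
\item[{\bf C1}] The curves follow (\ref{eq:var}), with any $M\le\infty$.
\item[{\bf C2}] $\|p(A)\|\le\kappa\|p\|_E$ for every real polynomial $p$.
\end{itemize}
Condition {\bf C2} says that $E$ is a spectral set for $A$ with constant $\kappa$. It holds with $\kappa=1$ if $A$ is normal with spectrum in $E$. It holds if $A$ has spectrum in $E$ and is diagonalized by a matrix of condition number at most $\kappa$. By the theorem of Crouzeix and Palencia (2017), it holds with $\kappa=1+\sqrt2$ whenever $E$ contains the numerical range of $A$.

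The loss for eigenfunctions is $\mathcal L(\widehat\psi,\psi)=\min_\pm\|\widehat\psi\pm\psi\|^2$, for estimators of unit norm. All statements hold for sufficiently large $n$. This threshold, and the constants implied by $\lesssim$ and $\asymp$, depend only on the fixed quantities in the conditions. They do not depend on $m$, $M$, $A$, $\Psi$ or the law of $N_i$.

\begin{thm}\label{thm1}
Suppose that {\bf A1}--{\bf A3} and {\bf C1}--{\bf C2} hold, and that $E$ admits filters of order $\theta\ne\beta$. Then, for every $m\ge1$,
\begin{align}
\E\mathcal L(\widehat\psi_\nu,\psi_\nu)&\lesssim n^{-\theta}+(nm)^{-\beta},\label{eq:r1}\\
\E(\widehat\lambda_\nu-\lambda_\nu)^2&\lesssim n^{-\theta},\label{eq:r2}\\
\E\|\widehat C-C\|_F^2&\lesssim n^{-\theta}+(1+m^{-1}\log n)(nm)^{-\beta}.\label{eq:r3}
\end{align}
If $\theta=\beta$, the same bounds hold with $(nm)^{-\beta}$ multiplied by $\log n$.
\end{thm}

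Let $\mathcal R_\psi$, $\mathcal R_\lambda$ and $\mathcal R_C$ be the minimax risks for these three losses, over all models of the given scheme that satisfy {\bf A1}--{\bf A3} and {\bf C1}--{\bf C2}. The estimators may use $g$ and $\sigma$.

\begin{thm}\label{thm2}
Let $\kappa>1$ and $\omega=\omega(E)$. There is a $\tau_0>0$, depending only on $\alpha$, $B$, $\nu$ and the basis, such that for $\tau\le\tau_0$, under each of {\bf S1} and {\bf S2},
\[
\min(\mathcal R_\psi,\mathcal R_C)\gtrsim n^{-\omega}+(nm)^{-\beta},\qquad \mathcal R_\lambda\gtrsim n^{-\omega}.
\]
The bounds persist if we restrict to injective $\Psi$ and to $M\le K_0\log n$, for a suitable constant $K_0$. If $E$ is real, we may also restrict to reversible dynamics.
\end{thm}

Together with Proposition \ref{prop:filter}, these theorems give the main result.

\begin{cor}\label{cor1}
In the setting of Theorem \ref{thm2}, for every $E$,
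\[
\mathcal R_\psi=n^{o(1)}\{n^{-\omega}+(nm)^{-\beta}\},\qquad \mathcal R_\lambda=n^{-\omega+o(1)}.
\]
These risks tend to zero if and only if some path from $0$ to $\T$ avoids $E$. If $E$ is as in Proposition \ref{prop:filter}(ii), then $\mathcal R_\lambda\asymp n^{-\omega}$ and, provided $\omega\ne\beta$,
\[
\mathcal R_\psi\asymp n^{-\omega}+(nm)^{-2\alpha/(2\alpha+1)}.
\]
\end{cor}

Two examples make the exponent explicit. In both we take $0<\rho<r<1$, $\alpha=2$ and $m=1$.

First let the dynamics be reversible with roots in $E=[\rho,r]$. The map $z\mapsto\{(z-\rho)/(1-\rho z)\}^{1/2}$ takes $\D\setminus[\rho,1)$ to the upper half disc, and $0$ to $i\sqrt\rho$. The harmonic measure of the semicircle at $iy$ is $(4/\pi)\arctan y$. Hence
\begin{equation}\label{eq:slit}
\omega([\rho,r])>\omega_\rho:=\frac4\pi\arctan\sqrt\rho,\qquad \omega([\rho,r])\downarrow\omega_\rho\quad\text{as }r\uparrow1 .
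\end{equation}
So the rate $n^{-4/5}$ is attainable for every $r$ if and only if $\rho\ge\tan^2(\pi/5)=5-2\sqrt5\approx0.528$.

Next let $A$ be any matrix with $\|A\|\le r$ and $\langle u,Au\rangle\ge\rho\|u\|^2$ for all $u$. The latter says that every linear combination of the scores has lag-one autocorrelation at least $\rho$. The numerical range then lies in $E=\{\re z\ge\rho,\ |z|\le r\}$. Put $\varphi=\arccos\rho$. The angle subtended at $z$ by the chord $\{\re z=\rho\}$ of $\D$ is harmonic in $z$. It equals $\pi$ on the chord, $\varphi$ on the longer arc, and $2\varphi$ at $0$. Hence $\omega(E)>(\pi-2\varphi)/(\pi-\varphi)$. Any $\rho>0$ therefore gives a polynomial rate, and $\rho\ge\sqrt3/2$ gives $n^{-4/5}$.

If $E$ is an annulus about the origin, then $\omega=0$. So a bound on $\|A^{-1}\|$ does not ensure consistency when $M$ is unrestricted. In bounded dimension, which is the setting of Paul and Peng (2008), it ensures the classical rates.

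\begin{thm}\label{thm3}
Suppose that {\bf A1}--{\bf A3} and {\bf C1} hold, that $M\le M_0$, and that the eigenvalues of $A$ satisfy $0<\rho\le|z|\le r<1$. Then there are estimators satisfying (\ref{eq:r1})--(\ref{eq:r3}) with $\theta=1$, with constants that depend also on $M_0$, $\rho$ and $r$.
\end{thm}

For reversible dynamics and bounded $m$, not knowing $E$ and $M$ costs at most a logarithmic factor.

\begin{thm}\label{thm4}
Suppose that {\bf A1}--{\bf A3} and {\bf C1} hold, with $A=A^T$ and $\|A\|\le r<1$. If the spectrum of $A$ admits filters of order $\theta$ with constant $K$, then
\[
\E\|\widehat C^{\rm ad}-C\|_F^2+\E\mathcal L(\widehat\psi^{\rm ad}_\nu,\psi_\nu)\lesssim(\log n)^{10}\,n^{-\min(\theta,\beta)} .
\]
\end{thm}

Finally, the upper bounds extend beyond Gaussian linear dynamics and beyond short memory.

\begin{prop}\label{prop:ext}
Suppose that {\bf A1}--{\bf A3} hold.

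(i) Let $X_i$ be a fixed centered function of $S_i$, where $(S_i)$ is a stationary Markov chain on any state space. Suppose that $\E x_{ik}^6\le B'v_k^3$ for all $k$, and that the transition operator $A$, acting on centered square integrable functions, satisfies {\bf C2}. Then Theorem \ref{thm1} holds without {\bf C1}.

(ii) Let {\bf C1} hold with $A=A^T$ having spectrum in $[\rho,1]$, and let $0<\theta<\omega_\rho$. Then, for suitable filters, (\ref{eq:r1})--(\ref{eq:r3}) hold with the additional term $n^{-2}\sum_{i,j\le n}(\tr C_{|i-j|})^2$.
\end{prop}

Part (i) covers a chain that stays put with probability $q\in[1/2,1)$ and otherwise moves by a transition operator of norm at most $r'\in(0,1)$. By von Neumann's inequality one can then take $E=\{|z-q|\le(1-q)r'\}$ and $\kappa=1$. In the separable case, the additional term in (ii) is $(\tr C)^2n^{-2}\sum_{i,j}\rho_{ij}^2$, which is the term found by Paul and Peng (2008).

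\section{Outline of the proof of Theorems \ref{thm1} and \ref{thm2}}\label{sec:outline}

Both theorems come down to one extremal problem: minimize $\|p\|_E+\epsilon|p|_2$ subject to $p(0)=1$. Its value is of order about $\epsilon^\omega$. Near-minimizers give the estimator, and the dual problem gives the least favorable models.

\subsection{Risk of the filtered estimator}

Let $s_k=v_k+\E\langle N_1,\phi_k\rangle^2$ and $\sigma_k^2=s_k+1/m$. Note that $\sum_ks_k\le2B$.

\begin{prop}\label{prop:var}
Suppose that {\bf A1}, {\bf A2} and {\bf C1} hold and that $\sum_h\|A^h\|\lesssim1$. For every real $p$ of degree at most $2H$,
\[
\E\widehat\Lambda_{kl}(p)=\Lambda_{kl}(p),\qquad \Var\,\widehat\Lambda_{kl}(p)\lesssim n^{-1}|p|_2^2\,\sigma_k^2\sigma_l^2 .
\]
\end{prop}

Combined with (\ref{eq:key}), this gives, with $\gamma=2\alpha(1-\theta)/\theta$,
\begin{equation}\label{eq:entry}
\E(\widehat c_{kl}-c_{kl})^2\lesssim\Big(\frac{kl}L\Big)^{2\alpha}v_kv_l+\mathbf 1_{\{kl<L\}}\Big(\frac L{kl}\Big)^{\gamma}\frac{\sigma_k^2\sigma_l^2}n .
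\end{equation}
The variance is dominated by the coarsest coefficients if $\gamma>1$ and by the finest if $\gamma<1$. This explains the change of regime at $\theta=\beta$. Lemma \ref{lem:pert} shows that eigenfunctions depend on the error only through $\|\cdot\|_{(1)}$, and eigenvalues only through $\|\cdot\|_{(2)}$. This is why (\ref{eq:r1}) and (\ref{eq:r2}) have no logarithm.

\subsection{Dynamics that differ only at lag zero}

\begin{prop}\label{prop:dual}
For every $\epsilon\in(0,1]$ there are $J\lesssim\log(e/\epsilon)$ points $z_j\in E$, probabilities $\pi_j$ and complex numbers $|w_j|\le1$ such that $d(h)=\sum_{j=1}^J\pi_j\re(w_jz_j^h)$ satisfies
\[
d(0)\gtrsim\epsilon^{\omega(E)},\qquad \sum_{h\ge1}d(h)^2\le2\epsilon^2 .
\]
\end{prop}

We take $\epsilon=n^{-1/2}$ and realize a multiple of $\pm d(h)$ as the cross-covariance of two scores. The nonzero lags are then too small to reveal the sign. We attach the two scores to functions with disjoint supports, so that a single measurement never sees both. The diagonal $C(t,t)$ is then the same for the two signs, although the principal components differ by an amount of order $d(0)\gtrsim n^{-\omega/2}$.

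\section{Discussion}\label{sec:disc}

Dependence between curves can identify principal components that independent sampling leaves unidentified. Its value is measured by the single number $\omega$. Under {\bf S2}, further measurements stop improving the eigenfunction rate once $m\gtrsim n^{\omega/\beta-1}$. For $\omega<1$ this comes before the usual transition at $m\asymp n^{1/(2\alpha)}$.

Some questions remain. Our bounds differ by logarithmic factors at $\omega=\beta$, and for the covariance kernel when $\omega>\beta$ and $m=o(\log n)$. For general compact sets we determine only the exponent. Adaptation to $E$ is proved only for reversible dynamics, and we have not treated adaptation to $\alpha$, or the estimation of the mean and of $g$. It would also be of interest to find the risk for dimensions between those of Theorems \ref{thm3} and \ref{thm2}, that is, when $M$ is a small multiple of $\log n$.

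\section{Appendix}

\subsection*{Appendix A}

\subsubsection*{Perturbation in weighted norms}

\begin{lemma}\label{lem:pert}
Let $C\in\mathcal K$ satisfy {\bf A3}. Let $C'=C+\Delta$ be a symmetric Hilbert--Schmidt kernel with $\nu$-th eigenpair $(\lambda_\nu',\psi_\nu')$, where $\psi'_\nu$ is any unit vector if $C'$ has fewer than $\nu$ positive eigenvalues. Then:

(i) $\mathcal L(\psi_\nu',\psi_\nu)\lesssim\|\Delta\|_F^2$;

(ii) if $|c'_{kl}|\le B(kl)^{-\alpha}$ for all $k,l$, then $\mathcal L(\psi_\nu',\psi_\nu)\lesssim\|\Delta\|_{(1)}^2$;

(iii) if $C'\in\mathcal K$, then $|\lambda_\nu'-\lambda_\nu|\le(B/\tau)\|\Delta\|_{(2)}$.
\end{lemma}

\noindent{\bf Proof.} Suppose that $\|\Delta\|_F\le\tau/4$. By Weyl's inequality, all eigenvalues of $C'$ other than $\lambda_\nu'$ are at distance at least $3\tau/4$ from $\lambda_\nu$. Hence
\begin{equation}\label{eq:resid}
\|\Delta\psi_\nu\|^2=\|(C'-\lambda_\nu)\psi_\nu\|^2\ge(3\tau/4)^2(1-\langle\psi_\nu',\psi_\nu\rangle^2)\ge\tfrac14\tau^2\mathcal L(\psi_\nu',\psi_\nu).
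\end{equation}
Since $\mathcal L\le2$ in every case, (i) follows.

Every kernel in $\mathcal K$ satisfies $\sum_j\lambda_j\|\psi_j\|_\alpha^2\le B$. As $\lambda_\nu\ge\tau$, we have $\|\psi_\nu\|_\alpha^2\le B/\tau$, and the Cauchy--Schwarz inequality gives $\|\Delta\psi_\nu\|^2\le(B/\tau)\|\Delta\|_{(1)}^2$. Under the assumption of (ii), $|\Delta_{kl}|\le2B(kl)^{-\alpha}$. Since $\alpha>1/2$, there is a constant $l_0$ such that $\|\Delta\|_F^2\le l_0^{2\alpha}\|\Delta\|_{(1)}^2+\tau^2/32$. If $l_0^{2\alpha}\|\Delta\|_{(1)}^2\le\tau^2/32$, then (\ref{eq:resid}) applies. Otherwise we use $\mathcal L\le2$. This proves (ii).

For (iii), take whichever of $C$ and $C'$ has the larger $\nu$-th eigenvalue. That eigenvalue is at least $\tau$. So every unit vector $f$ in the span of the first $\nu$ eigenfunctions of this kernel has $\|f\|_\alpha^2\le B/\tau$. Also $|\langle f,\Delta f\rangle|\le\|f\|_\alpha^2\|\Delta\|_{(2)}$. The Courant--Fischer formula for the other kernel gives the claim. \qed

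\subsubsection*{Facts about Gaussian vectors}

If $x$ and $y$ are centered and jointly Gaussian, with covariance matrices $\Gamma_x$ and $\Gamma_y$, then
\begin{equation}\label{eq:bilinear}
\Var(x^Ty)\le2\,\tr(\Gamma_x\Gamma_y).
\end{equation}
Indeed, write $x=F\zeta$ and $y=G\zeta$ with $\zeta$ standard normal. Then $\Var(\zeta^TF^TG\zeta)\le2\|F^TG\|_F^2$.

If $\Sigma_\pm\succeq bI$ and $D=\Sigma_+-\Sigma_-$, the two Kullback--Leibler divergences between $N(0,\Sigma_+)$ and $N(0,\Sigma_-)$ have sum
\begin{equation}\label{eq:KL}
\tfrac12\tr(\Sigma_-^{-1}D\Sigma_+^{-1}D)\le\|D\|_F^2/(2b^2).
\end{equation}

Finally, a quadratic polynomial $Q$ in Gaussian variables satisfies $\mathbb P(|Q-\E Q|>t\sqrt{\Var\,Q})\le e^{-ct}$ for $t\ge2$, with $c>0$ absolute (Janson, 1997, Theorem 6.7).

\subsection*{Appendix B: Proof of Proposition \ref{prop:var}}

Write $U_{ik}=x_{ik}+e_{ik}$. Conditionally on the whole sequence $X=(X_i)$, the families $(e_{ik})_k$ are centered and are independent for different $i$. This proves unbiasedness. Conditioning further on $N_i$ shows that
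\[
V_{ik}:=\E(e_{ik}^2\mid X)\le\E\langle N_i,\phi_k\rangle^2+\frac1m\int\{X_i(t)^2+B+\sigma^2\}\frac{\phi_k(t)^2}{g(t)}dt .
\]
The basis is bounded and $\E\|X_i\|^4\le3B^2$, so $\E V_{ik}^2\lesssim\sigma_k^4$. Also $|\E x_{i+h,k}x_{ik}|\le\|A^h\|v_k$. Hence every finite section $\Gamma_k$ of the covariance matrix of $(x_{ik})_i$ has $\|\Gamma_k\|\lesssim v_k$. In particular,
\begin{equation}\label{eq:fourth}
\Big\{\E\Big(\sum_ia_ix_{ik}\Big)^4\Big\}^{1/2}\lesssim v_k\sum_ia_i^2\qquad\text{for every finite sequence }(a_i).
\end{equation}

It suffices to show that $S=\sum_{i\le n'}\sum_{h\ge1}p_hU_{i+h,k}U_{il}$ has variance $\lesssim n|p|_2^2\sigma_k^2\sigma_l^2$. Expand $S=S_{xx}+S_{xe}+S_{ex}+S_{ee}$, and put $y_i=\sum_{h\ge1}p_hx_{i+h,k}$.

For $S_{xx}=\sum_iy_ix_{il}$, inequality (\ref{eq:bilinear}) gives $\Var\,S_{xx}\le2\|\Gamma_l\|\sum_i\E y_i^2\lesssim n|p|_2^2v_kv_l$.

For $S_{xe}=\sum_iy_ie_{il}$, conditional independence gives $\E S_{xe}^2=\sum_i\E(y_i^2V_{il})$. By the Cauchy--Schwarz inequality and (\ref{eq:fourth}), this is $\lesssim n|p|_2^2v_k\sigma_l^2$. The term $S_{ex}$ is treated in the same way after grouping by the index $i+h$.

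In $S_{ee}$, terms belonging to different pairs $\{i,i+h\}$ are conditionally orthogonal, because some index occurs only once in their product. So $\E S_{ee}^2=\sum_{i,h}p_h^2\E(V_{i+h,k}V_{il})\lesssim n|p|_2^2\sigma_k^2\sigma_l^2$. \qed

\subsection*{Appendix C: Proof of Proposition \ref{prop:filter}}

It is enough to find $R>1$ and, for all large $j$, functions $f_j$ analytic in $\D$ with
\begin{equation}\label{eq:fj}
f_j(0)=1,\qquad\|f_j\|_E\lesssim R^{-\theta j},\qquad\sup_\D|f_j|\lesssim R^{(1-\theta)j}.
\end{equation}
Indeed, averaging $f_j(z)$ and $\overline{f_j(\bar z)}$ makes the coefficients real. Their $\ell^2$ norm is at most $\sup_\D|f_j|$. Choose an integer $k_0$ with $r^{k_0}\le1/R$. Truncating the power series at degree $k_0j$ changes it on $E$ by $O(R^{(1-\theta)j}r^{k_0j})=O(R^{-\theta j})$. Given $\epsilon$, take the smallest admissible $j$ for which the resulting bound on $E$ is at most $\epsilon$. This gives {\bf B2}.

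\subsubsection*{General compact sets}

A Brownian path that avoids $E$ until it reaches $\T$ stays at a positive distance from $E$. So some closed neighborhood $F=\{z:\mathrm{dist}(z,E)\le\eta_0\}\subset\D$ has $\omega_1:=\omega(F)>\theta$. In particular $0\notin F$. The probability of hitting $F$ before $\T$, starting from $z$, is a Green potential (Port and Stone, 1978, Chapter 6):
\[
\int G(z,\zeta)\,\mu(d\zeta),\qquad G(z,\zeta)=\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|,
\]
where $\mu$ is a finite measure on $\partial F$. This potential equals $1$ on $E$ and $1-\omega_1$ at $0$.

Choose $\eta\in(0,1)$ with $1-\omega_1+\eta\le(1-\theta)(1-\eta)$. The kernel $G$ is uniformly continuous on $(E\cup\{0\})\times\partial F$. So there are an integer $N$ and finitely many points $\zeta_k\in\partial F$ such that $N^{-1}\sum_kG(\cdot,\zeta_k)$ is within $\eta$ of the potential on $E\cup\{0\}$. Let $b(z)=\prod_k(z-\zeta_k)/(1-\bar\zeta_kz)$ and $R=e^{N(1-\eta)}$. Then $|b|\le1$ on $\D$, $\|b\|_E\le R^{-1}$ and $|b(0)|\ge R^{-(1-\theta)}$. Thus $f_j=(b/b(0))^j$ satisfies (\ref{eq:fj}), which proves (i).

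\subsubsection*{Intervals and convex sets}

Let $\Phi$ map $\D\setminus E$ conformally onto an annulus $\{1<|w|<R\}$, with $|\Phi|\to1$ at $E$ and with $\Phi(0)$ real. The harmonic function $\log|\Phi|/\log R$ has boundary values $0$ at $E$ and $1$ on $\T$. Hence $|\Phi(0)|=R^\omega$, where $\omega=\omega(E)$. We construct $F_j$ analytic in $\D$ with $\|F_j\|_E\lesssim1$, $\sup_\D|F_j|\lesssim R^j$ and $|F_j(0)|\ge R^{\omega j}-O(1)$. Then $f_j=F_j/F_j(0)$ satisfies (\ref{eq:fj}) with $\theta=\omega$.

If $E$ is a real interval, take $F_j=\Phi^j+\Phi^{-j}$. The map $\Phi$ is unique up to rotation, so $\Phi(\bar z)=\overline{\Phi(z)}$. The imaginary part of $F_j$ therefore tends to zero at every point of $(-1,1)$. By Schwarz reflection $F_j$ extends analytically to $\D$, and the three bounds are immediate.

If $E$ is convex with interior points, then $\partial E$ is a rectifiable Jordan curve and $\Phi$ extends continuously to $\partial E\cup\T$. For $j\in\mathbb Z$ put
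\[
F_j(z)=\frac1{2\pi i}\oint_\T\frac{\Phi(\zeta)^j}{\zeta-z}\,d\zeta,\qquad I_j(z)=\frac1{2\pi i}\oint_{\partial E}\frac{\Phi(\zeta)^j}{\zeta-z}\,d\zeta .
\]
By Cauchy's theorem, $F_j=\Phi^j+I_j$ on $\D\setminus E$ and $F_j=I_j$ in the interior of $E$. Let $j\ge1$. Off $E$ we have $|I_j(z)|\lesssim1/\mathrm{dist}(z,E)$. This gives the bound at $0$ and, by the maximum principle, the bound on $\D$. Since $\overline{\Phi^{-j}}=\Phi^j$ on $\partial E$, for $z$ interior to $E$ we have
\[
F_j(z)+\overline{F_{-j}(z)}=\frac1\pi\oint_{\partial E}\Phi(\zeta)^j\,d\arg(\zeta-z).
\]
By convexity the argument is monotone, so the right side has modulus at most $2$. From its definition, $|F_{-j}(z)|\le1/(1-r)$. Hence $\|F_j\|_E\lesssim1$, which proves (ii). \qed

\subsection*{Appendix D}

\subsubsection*{Proof of Theorem \ref{thm1}}

By {\bf C2}, $\|A^h\|\le\kappa r^h$, so Proposition \ref{prop:var} applies. For $L\in\{L_1,L_2\}$ we have $L^{2\alpha}\le n$. The filters in (\ref{eq:est}) therefore have degree $O(\log n)$, which is at most $H$ for large $n$. By (\ref{eq:key}) and {\bf C2}, the bias of $\widetilde c_{kl}$ is at most $\kappa(kl/L)^\alpha\sqrt{v_kv_l}$. This also holds when $kl\ge L$, since $|c_{kl}|\le\sqrt{v_kv_l}$. By {\bf B2}, the filter used for $(k,l)$ has $|p|_2^2\le K^2(L/kl)^\gamma$. Clipping does not increase the error, so (\ref{eq:entry}) holds. The rest of the proof uses only (\ref{eq:entry}).

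The first terms in (\ref{eq:entry}) sum to at most $B^2L^{-2\alpha}$. Define
\[
G_1(L)=\sum_{k<L}(L/k)^\gamma,\qquad G_2(L)=\sum_{kl<L}(L/kl)^\gamma=\sum_{l<L}G_1(L/l).
\]
Let $\Delta=\widehat C_L-C$. Using $\sigma_k^2=s_k+1/m$, $\sum_ks_k\le2B$ and $\sum_ll^{-2\alpha}<\infty$, we get
\begin{align*}
\E\|\Delta\|_{(2)}^2&\lesssim L^{-2\alpha}+n^{-1}L^\gamma,\\
\E\|\Delta\|_{(1)}^2&\lesssim L^{-2\alpha}+n^{-1}\{L^\gamma+G_1(L)/m\},\\
\E\|\Delta\|_F^2&\lesssim L^{-2\alpha}+n^{-1}\{L^\gamma+G_1(L)/m+G_2(L)/m^2\}.
\end{align*}
If $\gamma>1$, then $G_1,G_2\lesssim L^\gamma$. If $\gamma<1$, then $G_1\lesssim L$ and $G_2\lesssim L\log n$. If $\gamma=1$, which means $\theta=\beta$, then $G_1\lesssim L\log n$ and $G_2\lesssim L\log^2n$.

For both cutoffs, $L^\gamma/n\le n^{-\theta}$. Moreover $L_2^{-2\alpha}=n^{-\theta}$, $L_1^{-2\alpha}=\max\{n^{-\theta},(nm)^{-\beta}\}$ and $L_1/(nm)\le(nm)^{-\beta}$. The third display now gives (\ref{eq:r3}). The second display and Lemma \ref{lem:pert}(ii) give (\ref{eq:r1}). Projection onto $\mathcal K$ does not increase the $\|\cdot\|_{(2)}$ distance to $C$, so the first display and Lemma \ref{lem:pert}(iii) give (\ref{eq:r2}). \qed

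\subsubsection*{Proof of Theorem \ref{thm3}}

Stationarity gives $\|A\|\le1$. The matrices of a given size with norm at most $1$ and spectral radius at most $r$ form a compact set. Their resolvents are thus uniformly bounded on $|z|=(1+r)/2$. Hence $\|A^h\|\lesssim\{(1+r)/2\}^h$, and Proposition \ref{prop:var} applies.

Put $K_1=(1+1/\rho)^{M_0}$. Let $\mathcal S$ be the set of real sequences $(y_h)_{h\ge0}$ with the following property: there is a real polynomial $p$ with $p(0)=1$, $\deg p\le M_0$ and $|p|_1\le K_1$, such that $\sum_hp_hy_{j+h}=0$ for all $j\ge0$. Each sequence $c_{kl}(\cdot)$ lies in $\mathcal S$, by the Cayley--Hamilton theorem with $p(z)=\det(I-zA^{-1})$. If $y,y'\in\mathcal S$ have polynomials $p,p'$, then the product $pp'$ annihilates $y-y'$. So
\[
|y_0-y_0'|\le K_1^2\max_{1\le h\le2M_0}|y_h-y_h'| .
\]
Consequently $F(w)=\inf_{y\in\mathcal S}\{y_0+K_1^2\max_{1\le h\le2M_0}|w_h-y_h|\}$ is a finite Lipschitz function on $\mathbb R^{2M_0}$, and $F(y_1,\ldots,y_{2M_0})=y_0$ on $\mathcal S$. Replace the first case of (\ref{eq:est}) by $\widetilde c_{kl}=F(\widehat c_{kl}(1),\ldots,\widehat c_{kl}(2M_0))$. Proposition \ref{prop:var}, applied to monomials, gives (\ref{eq:entry}) with $\gamma=0$. The proof of Theorem \ref{thm1} then applies with $\theta=1$. \qed

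\subsection*{Appendix E}

\subsubsection*{Proof of Proposition \ref{prop:dual}}

Write $\omega=\omega(E)$. We begin with a form of the classical two-constants inequality. For every real polynomial with $p(0)=1$,
\begin{equation}\label{eq:two}
\mathfrak m:=\max(\|p\|_E,\epsilon|p|_2)\ge\epsilon^\omega/e .
\end{equation}
Let $W$ be the first point of $E\cup\T$ met by Brownian motion from $0$. On $\T$, the law of $W$ has mass $\omega$ and is dominated by the uniform distribution. Since $\log|p|$ is subharmonic,
\[
0\le\E\log|p(W)|\le(1-\omega)\log\mathfrak m+\omega\log(\mathfrak m/\epsilon)+\frac1{2\pi}\int_0^{2\pi}\log^+\frac{|p(e^{it})|}{|p|_2}\,dt .
\]
The last term is at most $1$, by $\log^+x\le x$ and Parseval's identity. This proves (\ref{eq:two}).

Choose a positive integer $H'\lesssim\log(e/\epsilon)$ with $\sum_{h>H'}r^{2h}\le\epsilon^2$. Let $\mathcal D\subset\mathbb R^{H'+1}$ be the convex hull of the vectors $(\re(wz^h))_{h=0}^{H'}$, with $z\in E$ and $|w|\le1$. It is compact, and $\max_{d\in\mathcal D}\sum_hp_hd_h=\|p\|_E$. Write $d=(d_0,d_+)$ and $p^a(z)=1+\sum_{h=1}^{H'}a_hz^h$. By the minimax theorem,
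\[
\max_{d\in\mathcal D,\ |d_+|_2\le\epsilon}d_0=\max_{d\in\mathcal D,\ |y|_2\le\epsilon}\ \inf_a\{d_0+\langle a,d_+-y\rangle\}=\inf_a\{\|p^a\|_E+\epsilon|a|_2\}.
\]
If $\|p^a\|_E\ge1/2$, the last expression in braces is at least $\epsilon^\omega/2$. Otherwise $|p^a-1|>1/2$ on $E$, which forces $|a|_2\ge\frac12\sqrt{1-r^2}$. Then $|a|_2\gtrsim|p^a|_2$, and (\ref{eq:two}) applies. So the maximum is $\gtrsim\epsilon^\omega$. By Carath\'eodory's theorem, a maximizer is a convex combination of at most $H'+2$ generating vectors. The corresponding sequence has $|d(h)|\le r^h$, which controls the lags beyond $H'$. \qed

\subsubsection*{Proof of Theorem \ref{thm2}}

By Lemma \ref{lem:pert}(i), applied to a symmetrized covariance estimator, $\mathcal R_C\gtrsim\mathcal R_\psi$. So it suffices to treat $\mathcal R_\psi$ and $\mathcal R_\lambda$. We use the standard bounds of Le Cam and Assouad (Tsybakov, 2009, Theorems 2.2 and 2.12). If two models have bounded Kullback--Leibler divergence, the minimax squared error is at least a constant times their squared separation. If neighboring vertices of a hypercube of models have bounded divergence, the minimax Hamming risk is at least a constant times its dimension.

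\vskip.08in\noindent\emph{Step 1: the dynamics.} Apply Proposition \ref{prop:dual} with $\epsilon=n^{-1/2}$. Fix $s\in(0,1/4]$ with $(1-2s)^{-1/2}\le\min(\kappa,1/r)$. Let $P_z$ be the matrix of multiplication by $z$ on $\mathbb C=\mathbb R^2$. For $z\in E$ and real $a_1,a_2$ with $|a_1+ia_2-1|\le s$, put
\[
Q=\begin{pmatrix}a_1&a_2\\a_2&a_1\end{pmatrix},\qquad A_*=Q^{-1/2}P_zQ^{1/2},\qquad u_*=Q^{1/2}\binom10 .
\]
Then $\langle u_*,A_*^hu_*\rangle=\re\{(a_1+ia_2)z^h\}$. The condition number of $Q^{1/2}$ is at most $(1-2s)^{-1/2}$. So $\|p(A_*)\|\le\kappa|p(z)|$ for real $p$, and $\|A_*\|\le1$. Hence $A_*$ satisfies {\bf C2}, and it drives a stationary autoregression with identity covariance and innovation covariance $I-A_*A_*^T$. If $z$ is real, then $A_*=zI$.

Take independent blocks of this kind with $z=z_j$ and $a_1+ia_2=1\pm sw_j$, and combine them with weights $\sqrt{\pi_j}$. This gives independent scalar sequences $\xi^+$ and $\xi^-$ with autocovariances
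\[
b(h)\pm s\,d(h),\qquad b(h)=\sum_j\pi_j\re(z_j^h).
\]
Further independent blocks with $z=z_1$ and $Q=I$ give unit variance sequences $\xi^0,\ldots,\xi^{\nu-1}$. All these sequences are linear functions of one autoregression, of dimension $4J+2\nu\lesssim\log n$. Its block diagonal matrix satisfies {\bf C2}, and is symmetric if $E$ is real.

\vskip.08in\noindent\emph{Step 2: two models.} Let $f_1,\ldots,f_{\nu+1}\in C_c^\infty(0,1)$ have unit norm and disjoint supports. For a small constant $a>0$ define
\[
X_i^\pm=a\Big\{\sum_{j=1}^{\nu-1}\sqrt{20(\nu-j)}\,\xi_i^jf_j+\xi_i^0(2f_\nu+f_{\nu+1})+\frac{\xi_i^++\xi_i^-}{\sqrt2}f_\nu\pm\frac{\xi_i^+-\xi_i^-}{\sqrt2}f_{\nu+1}\Big\}.
\]
For $a$ small enough, $\E\|X_i^\pm\|_\alpha^2\le B/2$. For every $h\ge0$,
\begin{equation}\label{eq:diff}
C_h^+-C_h^-=2a^2s\,d(h)\,(f_\nu\otimes f_{\nu+1}+f_{\nu+1}\otimes f_\nu).
\end{equation}
Put $t=s\,d(0)\in(0,1/4]$. On the span of $f_\nu$ and $f_{\nu+1}$, the kernel $C^\pm$ has matrix
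\[
a^2\begin{pmatrix}5&2\pm t\\2\pm t&2\end{pmatrix}.
\]
So {\bf A3} holds strictly for $\tau\le a^2/2$. We have $\lambda_\nu^\pm=a^2[7/2+\{9/4+(2\pm t)^2\}^{1/2}]$, and $\psi_\nu^\pm$ makes the angle $\frac12\arctan\{2(2\pm t)/3\}$ with $f_\nu$. Therefore
\[
(\lambda_\nu^+-\lambda_\nu^-)^2\gtrsim t^2\gtrsim n^{-\omega},\qquad\mathcal L(\psi_\nu^+,\psi_\nu^-)\gtrsim t^2\gtrsim n^{-\omega}.
\]

\noindent\emph{Step 3: the divergence.} Under {\bf S1}, given the design, the data are centered Gaussian with covariance matrices $\Sigma_\pm\succeq\sigma^2I$. Since $f_\nu f_{\nu+1}\equiv0$, (\ref{eq:diff}) shows that $\Sigma_+-\Sigma_-$ has zero diagonal. Its $(i,j)$ entry is $O(|d(|i-j|)|)$. So $\|\Sigma_+-\Sigma_-\|_F^2\lesssim n\sum_{h\ge1}d(h)^2\le2$, and the divergence is bounded by (\ref{eq:KL}).

Under {\bf S2}, let $N_i^\pm$ lie in the span of $f_\nu$ and $f_{\nu+1}$, with covariance matrix
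\[
a^2\begin{pmatrix}1&\mp t\\\mp t&1\end{pmatrix}.
\]
This satisfies {\bf A1} for small $a$. Consider the $2n$ coordinates of the curves $X_i^\pm+N_i^\pm$ along $f_\nu$ and $f_{\nu+1}$. Their two covariance matrices are $\succeq\frac34a^2I$ and have equal diagonal blocks. By (\ref{eq:diff}), the other blocks differ by $O(|d(|i-j|)|)$. So the divergence is again bounded. The remaining coordinates are independent of these and have the same law in both models. For any $m$, the data are generated from these curves by the same mechanism in both models, which cannot increase the divergence.

In both schemes Le Cam's bound gives $\mathcal R_\lambda\gtrsim n^{-\omega}$ and $\mathcal R_\psi\gtrsim n^{-\omega}$.

\vskip.08in\noindent\emph{Step 4: the smoothing term.} Let $\eta=(nm)^{-1/2}$ and $k_1=\nu+\lceil(nm)^{1/(2\alpha+1)}\rceil$, so that $k_1\eta^2\le1/2$ for large $n$. For signs $\varsigma=(\varsigma_k)$ put $N_i=0$ and
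\[
\psi^\varsigma=\sqrt{1-k_1\eta^2}\,\phi_\nu+\eta\sum_{k=k_1+1}^{2k_1}\varsigma_k\phi_k,\qquad
X_i=a\Big\{\sum_{j=1}^{\nu-1}\sqrt{2(\nu-j)}\,\xi_i^j\phi_j+\xi_i^0\psi^\varsigma\Big\}.
\]
We have $\|\psi^\varsigma\|_\alpha\lesssim1$. So {\bf A2} and {\bf A3} hold strictly for small $a$ and $\tau\le\tau_0:=a^2/2$, and $\psi_\nu=\psi^\varsigma$. Even if all the $\xi$'s are revealed, changing one sign gives divergence at most $2nm\,a^2c_1\eta^2/\sigma^2\lesssim1$.

Choose the sign of an estimator $\widehat\psi$ so that $\langle\widehat\psi,\phi_\nu\rangle\ge0$. Then $\|\widehat\psi+\psi^\varsigma\|^2\ge1/2$, and hence $\mathcal L(\widehat\psi,\psi^\varsigma)\ge\frac18\|\widehat\psi-\psi^\varsigma\|^2$. Assouad's bound gives $\mathcal R_\psi\gtrsim k_1\eta^2\ge(nm)^{-\beta}$.

\vskip.08in\noindent\emph{Step 5: injectivity.} For fixed $n$ and $m$ we have used finitely many models. Let $\Psi'$ be an injective map into $C_c^\infty(0,1)$ whose range is orthogonal to the ranges of all the maps $\Psi$ used. Then $\Psi+\epsilon'\Psi'$ is injective, and it satisfies {\bf A2} and {\bf A3} for small $\epsilon'>0$. As $\epsilon'\to0$, the targets converge. The laws of the data converge in total variation, because $\sigma>0$. The losses are bounded once eigenvalue estimates are clipped to $[0,B]$. So the risks converge uniformly over estimators, and the bounds persist. \qed

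\subsection*{Appendix F: Proof of Theorem \ref{thm4}}

Let $\mathcal G$ be the event that $|\widehat c_{kl}(h)-c_{kl}(h)|\le n^{-1/2}\log^2n$ for all $k,l\le n$ and $1\le h\le2H$. We first show that $\mathbb P(\mathcal G^c)\le1/n$. Since $\sup_t\|\sum_ku_k\phi_k(t)\|\lesssim\sum_k\sqrt{v_k}\lesssim1$, we have $\sup_{s,t}|C_h(s,t)|\lesssim r^h$. Given the design, the $U_{ik}$ are therefore jointly Gaussian, and each sequence $(U_{ik})_i$ has a covariance matrix of bounded norm. By (\ref{eq:bilinear}), $\widehat c_{kl}(h)$ is conditionally a Gaussian quadratic form with variance $O(1/n)$. Its conditional mean changes by $O(1/n)$ when the design of one curve is changed. The tail bound of Appendix A and the bounded differences inequality give a failure probability $O(e^{-c\log^2n})$ for each $(k,l,h)$. A union bound proves the claim.

Because of the clipping, the loss is bounded, so $\mathcal G^c$ contributes $O(1/n)$ to the risk. We now work on $\mathcal G$. For $k,l\le n$ and $p,q$ of degree at most $H$, the inequality $|pq|_1\le(H+1)|p|_2|q|_2$ gives
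\begin{equation}\label{eq:noise}
|\widehat\Lambda_{kl}(pq)-\Lambda_{kl}(pq)|\le\tfrac12\delta|p|_2|q|_2 .
\end{equation}

Let $\mu\ge\delta$ and $J_{k,\mu}(p)=\|p(A)u_k\|^2+\mu|p|_2^2$. If $q(0)=0$, then $\Lambda_{kk}(q^2)=\|q(A)u_k\|^2\ge0$. So by (\ref{eq:noise}) the criterion defining $\widehat p_{k,\mu}$ is strictly convex. By (\ref{eq:sym}) and (\ref{eq:noise}), this criterion plus $c_{kk}$ lies between $\frac12J_{k,\mu}$ and $\frac32J_{k,\mu}$. Hence $J_{k,\mu}(\widehat p_{k,\mu})\le3J_{k,\mu}(p)$ for every competitor $p$.

If $v_k\le\mu$, take $p=1$. Otherwise take $p=p^{[\epsilon]}$ with $\epsilon^2=(\mu/v_k)^\theta$. Its degree is $O(\log n)$, which is at most $H$, and $\|p(A)\|\le\epsilon$ by the spectral theorem. In both cases
\begin{equation}\label{eq:oracle}
J_{k,\mu}(\widehat p_{k,\mu})\lesssim(v_k+\mu)^{1-\theta}\mu^\theta .
\end{equation}

Put $y_k=1+v_k/t_k$, and let $l\le k\le n$. In the second case of (\ref{eq:adapt}) we have $\delta\le t_k\le t_l$. By (\ref{eq:sym}), (\ref{eq:noise}), the Cauchy--Schwarz inequality and (\ref{eq:oracle}),
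\[
(\widetilde c_{kl}-c_{kl})^2\le J_{k,\delta}(\widehat p_{k,\delta})\,J_{l,\delta}(\widehat p_{l,\delta})\lesssim y_ky_l(t_kt_l)^{1-\theta}\delta^{2\theta}.
\]
In the third case, $\mu=\delta^2/t_k$ lies between $\delta$ and $t_l$. With $p=1$ and $q=\widehat p_{l,\mu}$, the same steps give
\[
(\widetilde c_{kl}-c_{kl})^2\le\big(\sqrt{v_k}\,\|q(A)u_l\|+\sqrt{t_k\mu}\,|q|_2\big)^2\le(v_k+t_k)J_{l,\mu}(q)\lesssim y_ky_l(t_kt_l)^{1-\theta}\delta^{2\theta}.
\]
In the first case the squared error is at most $v_kv_l\le y_ky_lt_kt_l$. So in all three cases, with $x=kl$,
\[
(\widetilde c_{kl}-c_{kl})^2\lesssim\frac{y_ky_l}{kl}\;x^{-2\alpha}\min\{1,(\delta^2x^{2\alpha+1})^\theta\}\le\frac{y_ky_l}{kl}\max(\delta^{2\theta},\delta^{2\beta}).
\]
The last step holds because the function of $x\ge1$ is largest at $x=1$ or at $x=\delta^{-2/(2\alpha+1)}$.

Now $\sum_{k\le n}y_k/k\le1+\log n+B$ and $\delta^2\lesssim n^{-1}\log^8n$. The entries with $\max(k,l)>n$ are estimated by zero, and they contribute at most $2B^2n^{-2\alpha}$. This proves the bound for $\widehat C^{\rm ad}$. Lemma \ref{lem:pert}(i) gives the bound for $\widehat\psi_\nu^{\rm ad}$. \qed

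\subsection*{Appendix G: Proof of Proposition \ref{prop:ext}}

\subsubsection*{Markov dynamics}

Let $u_k$ be the function on the state space with $u_k(S_i)=x_{ik}$. Then (\ref{eq:key}) holds as before. It remains to check Appendix B, where Gaussianity of $X$ was used for $\E\|X_i\|^4$, for (\ref{eq:fourth}) and for $S_{xx}$. The first of these is bounded by the moment assumption.

Consider four variables $x_{i_1k_1},\ldots,x_{i_4k_4}$, and split them into two groups at the largest gap $D$ between consecutive times. By the Markov property, a product of variables from one group and a product from the other have covariance at most $\|A^D\|$ times the product of their $L^2$ norms. Each product has at most three factors, so the sixth moments control these norms. The joint cumulant would vanish if the groups were independent. It is therefore $O(r^D\prod_jv_{k_j}^{1/2})$. This bound is summable over any three of the four times.

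Consequently the cumulants add $O(v_k^2\sum_ia_i^4)$ to the fourth moment in (\ref{eq:fourth}), and $O(n\,v_kv_l\max_hp_h^2)$ to $\Var\,S_{xx}$. The other terms are those of the Gaussian case. So Proposition \ref{prop:var} remains true, and Theorem \ref{thm1} follows as before. \qed

\subsubsection*{Long memory}

Increasing $\theta$ slightly if necessary, we may assume that $\theta\ne\beta$. For $\eta>0$ let $F=[\rho,1]\cup\{|z-1|\le\eta\}$ and $F'=F/(1+2\eta)\subset\D$. The set $F'$ lies within distance $3\eta$ of $[\rho,1]$. By (\ref{eq:slit}) and continuity of Brownian paths, $\omega(F')>\theta$ for small $\eta$. Take filters for $F'$ of some order in $(\theta,\omega(F'))$, and replace $z$ by $z/(1+2\eta)$. Their degree is $O(\log(e/\epsilon))$, so the resulting polynomials satisfy
\[
\|p\|_F\le\epsilon,\qquad|p|_1\lesssim\epsilon^{-(1-\theta)/\theta}.
\]
The bias bound is unchanged. Inequality (\ref{eq:fourth}) holds with $(\sum_i|a_i|)^2$ in place of $\sum_ia_i^2$. So $S_{xe}$, $S_{ex}$ and $S_{ee}$ have second moments $O(n|p|_1^2\sigma_k^2\sigma_l^2)$.

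By the spectral theorem, the spectral measure of $(x_{ik})_i$ has mass $v_k$. It is a mixture of Poisson kernels with poles in $[\rho,1)$ and a point mass at $1$. It thus has density $O(v_k)$ on $\T\setminus F$. The transfer function $p-1$, which produces $y_i$ from $x_{ik}$, is bounded by $2$ on $\T\cap F$ and by $|p|_1$ on $\T$. The $n'\times n'$ covariance matrices therefore satisfy $\Gamma_y\preceq4\Gamma_k+O(|p|_1^2v_k)I$. By (\ref{eq:bilinear}),
\[
\Var\,S_{xx}\lesssim\tr(\Gamma_k\Gamma_l)+n|p|_1^2v_kv_l .
\]
So (\ref{eq:entry}) holds with the additional term $n^{-2}\tr(\Gamma_k\Gamma_l)$. Since $\sum_{k,l}\tr(\Gamma_k\Gamma_l)=\sum_{i,j\le n'}(\tr C_{|i-j|})^2$, the proof of Theorem \ref{thm1} gives the result. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. \emph{Ann. Statist.} 38.
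\item Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. \emph{Ann. Statist.} 51.
\item Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
\item Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.} 38.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\item Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. \emph{Duke Math. J.} 47.
\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34.
\item Heise, D. R. (1969). Separating reliability and stability in test-retest correlation. \emph{Amer. Sociol. Rev.} 34.
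\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kowal, D. R., Matteson, D. S. and Ruppert, D. (2019). Functional autoregression for sparsely sampled data. \emph{J. Bus. Econom. Statist.} 37.
\item Liu, C., Ray, S. and Hooker, G. (2017). Functional principal component analysis of spatially correlated data. \emph{Stat. Comput.} 27.
\item Paul, D. and Peng, J. (2008). Principal components analysis for sparsely observed correlated functional data using a kernel smoothing approach. arXiv:0807.1106; revised version in \emph{Electron. J. Stat.} 5 (2011).
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. Conference on Learning Theory}.
\item Port, S. C. and Stone, C. J. (1978). \emph{Brownian Motion and Classical Potential Theory}. Academic Press.
\item Rubin, D., Townsend, A. and Wilber, H. (2022). Bounding Zolotarev numbers using Faber rational functions. \emph{Constr. Approx.} 56.
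\item Rub\'in, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. \emph{Electron. J. Stat.} 14.
\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100.
\item Zhang, H. and Li, Y. (2022). Unified principal component analysis for sparse and dense functional data under spatial dependency. \emph{J. Bus. Econom. Statist.} 40.
\end{list}}

\end{document}
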